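\documentclass[12pt]{article}
\usepackage{fullpage,parskip,mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\title{\bfseries\sffamily A Geometric Characterization of Cones with\\
Approximately Augmented-Sparse Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interior point solvers can keep a large cone as a single sparse constraint when the
Hessians of its barrier are block diagonal plus low rank. We characterize the proper
cones in $\R^n$ that have such a barrier, up to a constant factor in the rank and a
spectral distortion that is polynomial in the rank and in $\ln n$. The criterion
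involves only the effect of sign changes on the local norms of the cone. It implies that
one barrier is nearly as sparse as all others. If \emph{any} barrier of a cone,
self-concordant or not, has Hessians within a factor $\kappa$ of block diagonal plus rank
$r$, then the universal barrier of the dual cone and its conjugate, which have parameter
$n$, have Hessians within a factor $\mathcal{O}(\kappa^4(r+1)^6\ln^2(2n\kappa))$ of block
diagonal plus rank $256r$. The same conclusion holds with $\kappa=1$ if the Jacobian of
the Euclidean projection onto the cone is block diagonal plus rank $r$. For polyhedral
cones the criterion can be read from the faces. These results give sparse scaling
matrices; they do not give a cheap way to evaluate the barrier.
\end{abstract}

\section{Literature Review}
An interior point method (IPM) with a $\nu$-self-concordant barrier needs
$\mathcal{O}(\sqrt{\nu}\ln(1/\epsilon))$ iterations~\cite{NN94}, each of which factors a
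matrix containing the Hessian of the barrier. A useful barrier for a large cone must
therefore have both a small parameter and a Hessian that does not fill this matrix.

The first requirement is well understood. Every proper cone has a \emph{universal
barrier}~\cite{NN94}, which is the logarithm of the Laplace transform of the dual
cone~\cite{Guler96}, and its parameter equals the dimension~\cite{BE19}. Its conjugate is
known as the \emph{entropic barrier}. The Hessian of the universal barrier is a
covariance matrix, and its definition suggests no sparsity.

The second requirement has been studied one cone at a time. The scaling matrix of a
second-order cone is diagonal plus low rank, which is used in~\cite{GS05,ECOS}. Chen and
Goulart~\cite{CG23} introduced \emph{augmented-sparse} matrices, which expand into sparse
quasidefinite ones. They showed that explicit dual barriers for generalized power cones,
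power mean cones and relative entropy cones have Hessians of this kind, and they used
these Hessians in a dual-scaling IPM. In all three cases the Hessian is block diagonal,
with blocks of order at most two, plus a matrix of rank at most three. Further barriers
with structured Hessians come from partial minimization~\cite{Chares09} or are part of
the Hypatia solver~\cite{Hypatia}. A similar structure appears in Euclidean projections,
which for power cones reduce to a scalar equation~\cite{Hien15}.

These works start from a formula. They leave open which cones admit such a barrier,
whether a structured projection says anything about barriers, and whether sparsity can
force a parameter much larger than the dimension. Self-concordance alone does not help.
It shows that the Hessians of two barriers for one cone agree up to a factor polynomial
in their parameters, and such a factor cancels the benefit of sparsity. Mean field
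estimates for log-concave measures~\cite{LMY24} are closer in spirit to our argument, but
they depend on a strong convexity constant and on the size of the mixed derivatives of
the potential, and neither is controlled for a cone.

Our contributions are: $(1)$ a geometric condition on a cone that follows from the
existence of any barrier with nearly block diagonal plus low-rank Hessians, and also from
a projection with block diagonal plus low-rank Jacobians; $(2)$ a proof that this
condition makes the Hessians of the universal barrier of the dual cone nearly
augmented-sparse; $(3)$ a version of the condition for polyhedral cones that involves
only the linear spans of faces. Going from $(1)$ to $(2)$ loses a constant factor in the
rank. The resulting spectral distortion is polynomial in the rank, the original
distortion and the logarithm of the dimension. Throughout, the sparse part is block
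diagonal for a fixed but arbitrary partition of the coordinates. We do not treat other
sparsity patterns, and we do not claim exact decompositions.

The proofs borrow three classical ideas. The local norms come from Macbeath
regions~\cite{Macbeath52}. Averaging over signs is the method behind Lorch's theorem on
unconditional bases~\cite{Lorch39}. Convex combinations of triangular maps come from
Knothe's proof of the Brunn--Minkowski inequality~\cite{Knothe57}. Our main step combines
such maps with different weights in different coordinates.

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:sparsity} describes
approximately augmented-sparse matrices through sign changes. The characterization is
stated and proved in Section~\ref{sec:main}. Section~\ref{sec:ipm} shows how an IPM uses
the resulting scaling matrices, Section~\ref{sec:examples} gives examples, and
Section~\ref{sec:conclusion} concludes.

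\paragraph*{Notation}
For a matrix $H$ we write $H[v]=v^\top Hv$. The Euclidean norm is $\|\cdot\|_2$, the unit
vectors are $e_j$, and $[m]=\{1,\dots,m\}$. The coordinates of $\R^n$ are partitioned once
and for all into \emph{blocks} of arbitrary sizes. A \emph{sign matrix} is a diagonal
matrix equal to $I$ or $-I$ on each block. The Euclidean projection onto $\K$ is
$\Pi_\K$, and $\Pi_\K'$ is its Jacobian, which exists almost everywhere. The letter $C$
denotes absolute constants. The parameters $r,q,k$ are nonnegative integers, and
$\kappa,L,\rho\ge1$.

\section{Problem Description}\label{sec:problem}
Let $\K\subset\R^n$ be a proper cone, i.e.\ closed, convex, pointed and with nonempty
interior, and let $\K^*$ be its dual. We consider the pair
\begin{align}
 \min_{x,s}\ & c^\top x \quad\text{s.t.}\quad Ax+s=b,\ s\in\K,
   \tag{$\mathcal{P}$}\label{primal}\\
 \max_{z}\ & -b^\top z \quad\text{s.t.}\quad A^\top z+c=0,\ z\in\K^*.
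   \tag{$\mathcal{D}$}\label{dual}
\end{align}
A dual-scaling IPM solves linear systems with the matrix
\begin{equation}\label{kkt}
 \begin{bmatrix}0&A^\top\\ A&-H_s\end{bmatrix},
\end{equation}
where the scaling matrix $H_s$ is proportional to the Hessian of a barrier for $\K^*$, or
to an approximation of that Hessian.

\subsection{Barrier functions}
By a \emph{barrier} for $\K$ we mean any convex $C^2$ function on $\intr\K$ that tends to
$+\infty$ at every boundary point. The universal barrier of $\K^*$ is
\[
 f^*(z)=\ln\int_\K e^{-z^\top s}\,ds,\qquad z\in\intr\K^*.
\]
It is a logarithmically homogeneous self-concordant barrier with parameter
$n$~\cite{Guler96,BE19}. Its conjugate $f(s)=\sup_z\{-z^\top s-f^*(z)\}$ is a barrier for
$\K$ with the same properties~\cite{NN94}.

Fix $z\in\intr\K^*$, and let $\Prob$ be the probability measure with density
proportional to $e^{-z^\top s}$ on $\K$. Its mean is $\bar s=-\nabla f^*(z)$ and its
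covariance is $H^*(z):=\nabla^2f^*(z)$. Moreover $\nabla^2 f(\bar s)=H^*(z)^{-1}$, and
$\bar s$ ranges over $\intr\K$ as $z$ varies. With $\|h\|^2=H^*(z)^{-1}[h]$ we have
\begin{equation}\label{standard}
 z^\top\bar s=\|\bar s\|^2=n,\qquad
 \bar s+h\in\K\ \text{ if }\|h\|\le1,\qquad
 \|y\|\le z^\top y\ \text{ if } y\in\K.
\end{equation}
The first relation is logarithmic homogeneity. The other two say that the Dikin
ellipsoids of $f$ and $f^*$ lie in $\K$ and $\K^*$.

\subsection{Log-concave measures and triangular maps}
We use two estimates of Lov\'asz and Vempala~\cite[Theorem 5.14 and Lemma 5.17]{LV07}.
If $X\in\R^m$ is log-concave and \emph{isotropic} (mean zero and covariance $I$), then
\begin{gather}
 \text{the density of $X$ is at least $2^{-8m}$ on the ball }\{\|x\|_2\le 1/9\},
   \label{density}\\
 \Pr\big(\|X\|_2\ge t\sqrt m\big)\le e^{1-t}\quad\text{for all } t.\label{tail}
\end{gather}

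Call a Borel map $T:(0,1)^n\to\R^n$ \emph{triangular} if its $l$th coordinate $T^l$
depends only on $u_1,\dots,u_l$ and has a positive continuous derivative as a function of
$u_l$. Put $J_T=\prod_l\partial_lT^l$. Substituting one variable at a time, starting with
$u_n$, gives
\begin{equation}\label{substitution}
 \int_{(0,1)^n}\varphi(T(u))J_T(u)\,du\le\int_{\R^n}\varphi
 \qquad\text{for every Borel }\varphi\ge0.
\end{equation}
Let $p$ be a positive log-concave probability density on a bounded open convex set. Its
marginal densities are log-concave, hence continuous and positive on the projections of
that set. Inverting the successive conditional distribution functions therefore gives a
triangular map $T$ into the set with $p(T(u))J_T(u)=1$. This is the \emph{Knothe map} of
$p$~\cite{Knothe57}.

\section{Approximate Augmented Sparsity}\label{sec:sparsity}
The next definition is that of~\cite{CG23}, with a block diagonal sparse part and with a
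spectral error allowed.

\begin{definition}\label{def:sparse}
A matrix $H\succ0$ is \emph{$(r,\kappa)$-sparse} if
$\kappa^{-1}\tilde H\preceq H\preceq\kappa\tilde H$ for some
\[
 \tilde H=D+UU^\top-VV^\top,
\]
where $D$ is block diagonal, $D-VV^\top\succ0$, and $U$ and $V$ have at most $r$ columns
in total. A barrier is $(r,\kappa)$-sparse if all its Hessians are.
\end{definition}

The matrix $\tilde H$ is a Schur complement of the quasidefinite matrix
\begin{equation}\label{augmented}
 \begin{bmatrix}D&V&U\\ V^\top&I&0\\ U^\top&0&-I\end{bmatrix},
\end{equation}
which can take its place in~\eqref{kkt} at the price of $r$ further rows and
columns~\cite{CG23}.

A symmetric matrix is block diagonal exactly when its quadratic form is invariant under
all sign matrices. We need a version of this fact that tolerates both a spectral error and
an arbitrarily large error of low rank.

\begin{definition}\label{def:balanced}
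Let $S$ be a symmetric matrix with $S^2=I$. A matrix $H\succeq0$ is
\emph{$(q,L)$-balanced for $S$} if $H[Sv]\le L^2H[v]$ for all $v$ in some subspace of
codimension at most $q$. It is \emph{$(q,L)$-balanced} if this holds for every sign matrix
$S$, with a subspace that may depend on $S$.
\end{definition}

\begin{lemma}\label{lem:balanced}
Let $H\succ0$.
\begin{enumerate}[i)]
\item If $H$ is $(r,\kappa)$-sparse, then it is $(2r,\kappa)$-balanced.
\item $H$ is $(q,L)$-balanced for $S$ if and only if $H^{-1}$ is.
\item If $H$ is $(q,L)$-balanced, then it is $(8q,4L^2)$-sparse.
\end{enumerate}
\end{lemma}

\begin{proof}
i) If $v$ and $Sv$ are both orthogonal to the columns of $U$ and $V$, then
$H[Sv]\le\kappa D[Sv]=\kappa D[v]\le\kappa^2H[v]$. The condition $D-VV^\top\succ0$ is not
needed here.

ii) By the Courant--Fischer theorem, $H$ is $(q,L)$-balanced for $S$ exactly when
$H^{1/2}SH^{-1/2}$ has at most $q$ singular values larger than $L$. The corresponding
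matrix for $H^{-1}$ is the transpose of this one.

iii) Minimize $\ln\det(D+H)-\frac12\ln\det D$ over block diagonal $D\succ0$. Up to a
constant this is the divergence studied in~\cite{Sra16}, and also
$\sum_i\ln(\lambda_i^{1/2}+\lambda_i^{-1/2})$, where the $\lambda_i$ are the eigenvalues
of $H^{-1}D$. So a minimizer exists. Congruence by $D^{-1/2}$ preserves both the hypothesis
and the conclusion, and we may assume that $D=I$. Stationarity then says that the block
diagonal part of $(I+H)^{-1}$ is $I/2$, that is,
\begin{equation}\label{stationary}
 \avg_S\ S(I+H)^{-1}S=\tfrac12I,
\end{equation}
where the average is over all sign matrices.

Let $W$ be spanned by the eigenvectors of $H$ with eigenvalue larger than $4L^2$, and let
$N=\dim W$. By ii), for each $S$ we have
\[
 (I+H)^{-1}[Sv]\le H^{-1}[Sv]\le L^2H^{-1}[v]\le\tfrac14\|v\|_2^2
\]
on a subspace of codimension at most $q$ in $W$. Since $(I+H)^{-1}\preceq I$, the form
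$S(I+H)^{-1}S$ has trace at most $q+N/4$ on $W$. By~\eqref{stationary},
$N/2\le q+N/4$, so $N\le4q$.

The identity $(I+H^{-1})^{-1}=I-(I+H)^{-1}$ shows that~\eqref{stationary} also holds for
$H^{-1}$. Hence at most $4q$ eigenvalues of $H$ are smaller than $1/(4L^2)$. For
orthonormal eigenvectors $w_i$ of $H$ with eigenvalues $\sigma_i$, take
\[
 \tilde H=I+\sum_{\sigma_i>4L^2}(\sigma_i-1)w_iw_i^\top
   -\sum_{\sigma_i<1/(4L^2)}(1-\sigma_i)w_iw_i^\top .\qedhere
\]
\end{proof}

\section{Cones with Sparse Barriers}\label{sec:main}
At a point $s\in\intr\K$, let $|\cdot|_s$ be the norm whose unit ball is the Macbeath
region $\{h: s+h\in\K,\ s-h\in\K\}$. It depends only on the cone.

\begin{definition}\label{def:unconditional}
The cone $\K$ is \emph{$(k,\rho)$-unconditional} if, for every $s\in\intr\K$ and every
sign matrix $S$, each subspace of dimension $k+1$ contains a vector $h\ne0$ with
\[
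 |Sh|_s\le\rho\,|h|_s .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $\K\subset\R^n$ be a proper cone.
\begin{enumerate}[i)]
\item If $\K$ has an $(r,\kappa)$-sparse barrier, then $\K$ is
 $(8r,\,48\kappa^2\sqrt{8r+1})$-unconditional.
\item The same conclusion holds with $\kappa=1$ if, almost everywhere, $\Pi_\K'$ is the
 sum of a block diagonal matrix and a matrix of rank at most $r$.
\item If $\K$ is $(k,\rho)$-unconditional, then the barriers $f^*$ and $f$ are
 \[
  \big(32k,\ C\rho^2(k+1)^5\ln^2(2n\rho)\big)\text{-sparse}.
 \]
\end{enumerate}
In particular, under the hypothesis of i) or ii), the barriers $f^*$ and $f$, which have
parameter $n$, are $\big(256r,\ C\kappa^4(r+1)^6\ln^2(2n\kappa)\big)$-sparse.
\end{theorem}

For a family of cones, the following are therefore equivalent when all parameters are
required to be polylogarithmic in $n$: some barrier of $\K$ is sparse, $\K$ is
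unconditional, and the universal barrier of $\K^*$ is sparse. We prove the two directions
separately, and we deduce Theorem~\ref{thm:main} at the end of
Section~\ref{sec:sufficient}.

\subsection{From barriers and projections to the cone}
\begin{theorem}\label{thm:necessary}
Suppose that either (a) $\K$ has a barrier whose Hessians are $(q,L)$-balanced, or (b)
$I-\Pi_\K'$ is $(q,L)$-balanced almost everywhere. Then $\K$ is
$(4q,\,48L^2\sqrt{4q+1})$-unconditional.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
Put $m=4q+1$ and $\rho=48L^2\sqrt m$. Suppose that for some $s$, some $S$ and some
subspace $E$ of dimension $m$ we have $|Sh|_s>\rho|h|_s$ for all nonzero $h\in E$. By
John's theorem, $E$ has an inner product $\langle\cdot,\cdot\rangle$ whose norm satisfies
$|h|_s\le\|h\|_E\le\sqrt m\,|h|_s$. Let $B$ be its unit ball. In the Euclidean space
$E\times E$, let $\pi=(\pi_1,\pi_2)$ be the projection onto
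\[
 \Omega=\{(v_1,v_2): |v_1+Sv_2|_s\le1\}.
\]

\emph{The set $\Omega$ is thin in its second factor.} It contains $B\times\{0\}$, and its
points satisfy
\[
 \|v_2\|_E\le\frac{\sqrt m}{\rho}|Sv_2|_s\le\frac{\sqrt m}{\rho}\,(1+\|v_1\|_E).
\]
Let $w\in B\times B$. Since $0\in\Omega$, the norm of $\pi(w)$ is at most $\sqrt2$, and so
$\|\pi_2(w)\|_E\le\eta:=3\sqrt m/\rho=1/(16L^2)$. Testing the variational inequality for
$\pi(w)$ with $(w_1,0)\in\Omega$ gives
\begin{equation}\label{thin}
 \|w_1-\pi_1(w)\|_E^2\le\langle w_2,\pi_2(w)\rangle\le\eta .
\end{equation}

\emph{Balanced Hessians exclude this.} In case (a), let $F$ be the given barrier and put
\[
 g(h)=F(s+h)+F(s-h),\qquad \varphi(v_1,v_2)=g(v_1+Sv_2).
\]
Then $\varphi$ is a barrier for $\Omega$. The Hessians of $g$ are $(2q,L)$-balanced. Since
$S(v_1+Sv_2)=v_2+Sv_1$, those of $\varphi$ are $(2q,L)$-balanced for the map that swaps
the two factors. For $t>0$ let $P=(\mathrm{id}+t\nabla\varphi)^{-1}$ be the proximal map of
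$t\varphi$. Its Jacobian $J=(I+t\nabla^2\varphi)^{-1}$ satisfies $0\prec J\preceq I$, and
it is $(2q,L)$-balanced for the swap by Lemma~\ref{lem:balanced}\,ii). Applied to vectors
$(0,h)$, this gives $J_{11}[h]\le L^2J_{22}[h]$ on a subspace of codimension at most $2q$
in $E$. Therefore
\[
 \tr J_{11}\le2q+L^2\tr J_{22}.
\]
Averaging over $B\times B$ and using the divergence theorem in each factor, we obtain
\begin{equation}\label{flux}
 m\avg_{w\in\partial B\times B}\langle w_1,P_1(w)\rangle
 \le 2q+L^2m\avg_{w\in B\times\partial B}\langle w_2,P_2(w)\rangle .
\end{equation}
The proximal map of $t\varphi$ converges to the projection onto the closure of the domain
of $\varphi$ as $t\to0$. If $\varphi$ has minimizers, it converges to the projection onto
the set of minimizers as $t\to\infty$~\cite[Chapter 23]{BC17}. The maps are nonexpansive,
so the convergence is locally uniform. Letting $t\to0$ shows that $\pi$
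satisfies~\eqref{flux}.

In case (b), take $F=\frac12\mathrm{dist}(\cdot,\K)^2$. Its gradient $\mathrm{id}-\Pi_\K$
is Lipschitz. Define $g$ as before, and let $\varphi(v_1,v_2)=g(v_1+Sv_2+y)$ for a shift
$y\in\R^n$. By Fubini's theorem, for almost every $y$ the Hessian of $\varphi$ exists and
is $(2q,L)$-balanced for the swap almost everywhere. The map $P$ is now bi-Lipschitz, so
the trace inequality holds almost everywhere and~\eqref{flux} follows. Let $y\to0$ and
then $t\to\infty$. For $y=0$ the set of minimizers of $\varphi$ is $\Omega$, so again $\pi$
satisfies~\eqref{flux}.

In both cases~\eqref{thin} and~\eqref{flux} give $m(1-\sqrt\eta)\le2q+L^2m\eta$. As
$2q<m/2$, this yields $\frac12<\sqrt\eta+L^2\eta\le\frac14+\frac1{16}$, a contradiction.
\end{proof}

\subsection{From the cone to the universal barrier}\label{sec:sufficient}
Comparing $H^*(z)$ with the local norm at the single point $\bar s$ loses a factor $n$. To
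avoid this loss we use Definition~\ref{def:unconditional} at many points. If a sign matrix
stretches many directions of the covariance ellipsoid, we will move a substantial amount
of mass into the far tail of $\Prob$ while staying inside $\K$.

\begin{theorem}\label{thm:sufficient}
If $\K$ is $(k,\rho)$-unconditional, then $H^*(z)$ is
$\big(4k,\ C\rho(k+1)^{5/2}\ln(2n\rho)\big)$-balanced for every $z\in\intr\K^*$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sufficient}]
Fix $z$ and a sign matrix $S$. Inner products, adjoints and singular values on $\R^n$
refer to the norm $\|\cdot\|$ in~\eqref{standard}. By Lemma~\ref{lem:balanced}\,ii) it
suffices to show that at most $4k$ singular values of $S$ exceed the stated bound.

\emph{Step 1: removing the largest singular values.} If $\bar s\pm h\in\K$,
then~\eqref{standard} gives $2\|h\|\le\|\bar s+h\|+\|\bar s-h\|\le2n$. Together with the
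Dikin inclusion, this shows that $|h|_{\bar s}\le\|h\|\le n|h|_{\bar s}$. By
Definition~\ref{def:unconditional}, at most $k$ singular values of $S$ exceed $n\rho$.

Since $(S^*S)^{-1}=SS^*$, the map $S$ sends the eigenspace of $S^*S$ for $\sigma^2$ onto
the one for $\sigma^{-2}$. Let $W$ be the sum of the eigenspaces with
$(n\rho)^{-1}\le\sigma\le n\rho$. It is invariant under $S$ and has codimension at most
$2k$. Define $R=S$ on $W$ and $R=I$ on $W^\perp$. Then $R^2=I$ and $\|R\|\le n\rho$.
Moreover, with $m=3k+1$ and for every $s\in\intr\K$,
\begin{equation}\label{Rgood}
 \text{each subspace of dimension $m$ contains $h\ne0$ with } |Rh|_s\le\rho|h|_s,
\end{equation}
because such a subspace meets $W$ in dimension at least $k+1$.

Suppose that $R$ has $m$ singular values larger than some $L\ge1$. In particular,
$m\le n$. We will show that
\begin{equation}\label{goal}
 L\le C\rho\,m^{5/2}\ln(2n\rho).
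\end{equation}
It follows that at most $3k$ singular values of $R$, and hence at most $4k$ of $S$, exceed
this bound. That is the theorem.

Taking inner products with the corresponding right and left singular vectors defines
linear maps $\Psi,\Phi:\R^n\to\R^m$ of norm one with
\begin{equation}\label{stretch}
 \|\Phi Rh\|_2\ge L\|\Psi h\|_2\quad\text{for all }h.
\end{equation}
Under $\Prob$, both $\Psi(s-\bar s)$ and $\Phi(s-\bar s)$ are log-concave and isotropic.

\emph{Step 2: convex sets with prescribed values of $\Psi$.} Let $\beta=(10^4m)^{-m}$ and
$\tau=1+\ln(2/\beta)$. For $j\in[m]$, let $\mathcal{A}_{\pm j}$ be the set of
$s\in\intr\K$ such that
\[
 \Big\|\Psi(s-\bar s)\mp\frac{e_j}{18}\Big\|_2<\frac1{36\sqrt m},\qquad
 \|\Phi(s-\bar s)\|_2<\tau\sqrt m,\qquad \|s-\bar s\|<\tau\sqrt n .
\]
The ball in the first condition lies within distance $1/9$ of the origin and contains an
open cube of side $1/(18m)$. By~\eqref{density}, this condition has probability at least
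$(4608m)^{-m}\ge2\beta$. By~\eqref{tail}, each of the other two fails with probability at
most $\beta/2$. Thus the $2m$ sets $\mathcal{A}_i$ are bounded, open and convex, with
$\Prob(\mathcal{A}_i)\ge\beta$.

Choose linear coordinates in which $R$ is diagonal, with entries $\varepsilon_l=\pm1$. They
need not be orthonormal. In these coordinates let $p$ be the density of $\Prob$, and let
$T_i$ be the Knothe map of $\Prob$ conditioned on $\mathcal{A}_i$. Then
\begin{equation}\label{knothe}
 T_i(u)\in\mathcal{A}_i,\qquad p(T_i(u))\,J_{T_i}(u)=\Prob(\mathcal{A}_i)\ge\beta .
\end{equation}
For $u\in(0,1)^n$ and $\theta\in\R^m$, define
\[
 s(u)=\frac1{2m}\sum_{j\in[m]}\big(T_j(u)+T_{-j}(u)\big),\qquad
 h_\theta(u)=\frac1{2m}\sum_{j\in[m]}\theta_j\big(T_j(u)-T_{-j}(u)\big).
\]
We have $s(u)\in\intr\K$ and
\begin{equation}\label{hbounds}
 |h_\theta(u)|_{s(u)}\le\|\theta\|_\infty,\qquad
 \|h_\theta(u)\|\le\tau\sqrt n\,\|\theta\|_\infty,\qquad
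 \|\Psi h_\theta(u)\|_2\ge\frac{\|\theta\|_2}{36m}.
\end{equation}
The first bound holds because $s(u)\pm h_\theta(u)$ is a convex combination of the
$T_i(u)$ when $\|\theta\|_\infty\le1$. The second follows from the definition of the
$\mathcal{A}_i$. For the third, note that $\Psi(T_j-T_{-j})$ is within $1/(18\sqrt m)$ of
$e_j/9$, and use $\|\theta\|_1\le\sqrt m\|\theta\|_2$.

\emph{Step 3: reflected points that stay in the cone.} Let $\gamma=1/(2\rho)$ and
$\eta=1/(n^{5/2}\rho\tau)$. Choose an $\eta$-net $\mathcal{N}$, for the norm
$\|\cdot\|_\infty$, inside the set $\{\|\theta\|_\infty=\gamma\}$, with
$|\mathcal{N}|\le(2/\eta)^m$. For $\|\theta\|_\infty=\gamma$ put
\[
 Y_\theta(u)=s(u)+Rh_\theta(u)+\bar s/n .
\]
We claim that for every $u$ there is a $\theta\in\mathcal{N}$ such that both
$Y_\theta(u)$ and $Y_{-\theta}(u)$ lie in $\K$.

By the third bound in~\eqref{hbounds}, the vectors $h_\theta(u)$ form a subspace of
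dimension $m$. By~\eqref{Rgood} and the first bound, there is a $\theta'$ with
$\|\theta'\|_\infty=\gamma$ and $s(u)\pm Rh_{\theta'}(u)\in\K$. Let $\theta\in\mathcal{N}$
be within $\eta$ of $\theta'$. The second bound gives
$\|Rh_{\theta-\theta'}(u)\|\le1/n$, so $\bar s/n\pm Rh_{\theta-\theta'}(u)\in\K$
by~\eqref{standard}. Adding the two inclusions proves the claim.

We can therefore fix one $\theta\in\mathcal{N}$ for which the Borel set
\[
 \mathcal{U}=\{u\in(0,1)^n: Y_\theta(u)\in\K,\ Y_{-\theta}(u)\in\K\}
\]
has volume at least $(\eta/2)^m$.

\emph{Step 4: the reflected points carry mass.} Up to an additive constant, the $l$th
coordinate of $Y_{\pm\theta}$ is
\[
 \sum_{j\in[m]}\Big(\frac{1\pm\varepsilon_l\theta_j}{2m}\,T_j^l
    +\frac{1\mp\varepsilon_l\theta_j}{2m}\,T_{-j}^l\Big).
\]
The weights are positive and sum to one, so both maps are triangular. The weights depend
on $l$, but the two weights of $T_i^l$ in $Y_\theta^l$ and $Y_{-\theta}^l$ always add up to
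$1/m$. The weighted arithmetic-geometric mean inequality gives
\[
 \partial_lY_\theta^l\cdot\partial_lY_{-\theta}^l\ge\prod_i(\partial_lT_i^l)^{1/m},
 \qquad\text{and hence}\qquad
 J_{Y_\theta}J_{Y_{-\theta}}\ge\prod_iJ_{T_i}^{1/m}.
\]
The function $\ln p$ is affine on $\K$ and $z^\top\bar s=n$. So on $\mathcal{U}$ we have
\[
 p(Y_\theta)\,p(Y_{-\theta})=e^{-2}\prod_ip(T_i)^{1/m}.
\]
Multiplying the last two relations and using~\eqref{knothe}, we obtain
\begin{equation}\label{mass}
 p(Y_\theta)J_{Y_\theta}+p(Y_{-\theta})J_{Y_{-\theta}}\ge2\beta/e
 \qquad\text{on }\mathcal{U}.
\end{equation}

\emph{Step 5: the reflected points lie in the tail.} We have
$\|\Phi(s(u)-\bar s)\|_2\le\tau\sqrt m$ and $\|\Phi\bar s\|_2/n\le1$.
By~\eqref{stretch} and~\eqref{hbounds}, both maps $Y_{\pm\theta}$ take values in
\[
 \mathcal{B}=\{s:\|\Phi(s-\bar s)\|_2\ge t\},\qquad
 t=\frac{L}{72m\rho}-\tau\sqrt m-1 .
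\]
Apply~\eqref{substitution} to each of them with $\varphi=p\,\mathbf{1}_{\mathcal{B}}$.
Together with~\eqref{mass} and~\eqref{tail}, this gives
\[
 \frac\beta e\Big(\frac\eta2\Big)^m\le\Prob(\mathcal{B})\le e^{1-t/\sqrt m}.
\]
Since $m\le n$, we have $\ln(1/\beta)\le\tau\le Cm\ln(2n)$ and
$\ln(2/\eta)\le C\ln(2n\rho)$. Thus $t\le Cm^{3/2}\ln(2n\rho)$, which
implies~\eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part i) follows from Lemma~\ref{lem:balanced}\,i) and Theorem~\ref{thm:necessary} with
$q=2r$. For ii), write $\Pi_\K'=D+Z$ with $D$ block diagonal and $Z$ of rank at most $r$.
If $Zv=ZSv=0$, then $(I-\Pi_\K')[Sv]=(I-\Pi_\K')[v]$. So Theorem~\ref{thm:necessary}
applies with $q=2r$ and $L=1$. Part iii) follows from Theorem~\ref{thm:sufficient} and
Lemma~\ref{lem:balanced}\,ii) and iii). For the last statement we may assume $r\le n$,
since every positive definite matrix is $(n,1)$-sparse, and we substitute the parameters
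of i) into iii).
\end{proof}

\subsection{Polyhedral cones}
For polyhedral cones the parameter $\rho$ can be dispensed with.

\begin{definition}
The \emph{face coupling} of $\K$ is
\[
 \delta(\K)=\max_{E,S}\ \big(\dim E-\dim(E\cap SE)\big),
\]
where $E$ ranges over the linear spans of the faces of $\K$ and $S$ over the sign
matrices.
\end{definition}

A sign matrix splits the blocks into two groups, and $E\cap SE$ is the largest subspace of
$E$ that is a product with respect to this splitting.

\begin{theorem}\label{thm:poly}
Let $\K\subset\R^n$ be a proper cone and let $\delta=\delta(\K)$.
\begin{enumerate}[i)]
\item If $\K$ has an $(r,\kappa)$-sparse barrier for some finite $\kappa$, then
 $r\ge\delta/8$.
\item If $\K$ is polyhedral, then $f^*$ and $f$ are
 $\big(256\delta,\ C(\delta+1)^6\ln^2(2n)\big)$-sparse.
\end{enumerate}
\end{theorem}

Neither the number of facets nor the size of their coefficients appears in ii). For a
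polyhedral cone, any finite distortion at rank $r$ thus improves to
$C(r+1)^6\ln^2(2n)$ at rank $\mathcal{O}(r)$.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
i) By Theorem~\ref{thm:main}, $\K$ is $(8r,\rho)$-unconditional for some $\rho$. Suppose
that $\delta>8r$. Then there are a face with span $E$, a sign matrix $S$, and a subspace
$E'\subset E$ of dimension $8r+1$ with $E'\cap SE=\{0\}$. Let $s_0$ lie in the relative
interior of this face, and choose $\alpha>0$ so that $s_0\pm h\in\K$ whenever $h\in E$ and
$\|h\|_2=\alpha$.

Fix $s_1\in\intr\K$. For each $t>0$, Definition~\ref{def:unconditional} at $s_0+ts_1$
gives $h_t\in E'$ with $\|h_t\|_2=\alpha$ and $s_0+ts_1\pm Sh_t/\rho\in\K$. A limit point
$h$ of $h_t$ as $t\to0$ satisfies $s_0\pm Sh/\rho\in\K$. Both of these points then lie in
the face, so $Sh\in E$. Hence $0\ne h\in E'\cap SE$, a contradiction.

ii) The map $\Pi_\K$ is piecewise linear, and almost everywhere $\Pi_\K'$ is the
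orthogonal projector onto the span $E$ of some face. The subspaces $E\cap SE$ and
$(E+SE)^\perp$ are invariant under $S$. The matrix $I-\Pi_\K'$ vanishes on the first and is
the identity on the second, and their sum has codimension at most $2\delta$. So
$I-\Pi_\K'$ is $(2\delta,1)$-balanced. Apply Theorem~\ref{thm:necessary} and then
Theorem~\ref{thm:main}\,iii).
\end{proof}

\section{A dual-scaling IPM with approximate Hessians}\label{sec:ipm}
We now check, by a standard short-step argument, that spectral distortion costs extra
solves but no extra factorizations. Assume that~\eqref{primal} and~\eqref{dual} are strictly
feasible, that $A$ has full column rank, and that $f^*$ is $(r,\kappa)$-sparse.

\subsection{Initialization}
Let $\psi_\mu(z)=b^\top z/\mu+f^*(z)$ on the affine space $A^\top z+c=0$, and let
$\lambda_\mu(z)$ be its Newton decrement. We assume that $\mu^0>0$ and a strictly feasible
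$z^0$ with $\lambda_{\mu^0}(z^0)\le1/20$ are given.

\subsection{Algorithmic sketch}
One iteration consists of three steps.
\begin{enumerate}
\item \emph{Update the path parameter:} Divide $\mu$ by $1+1/(25\sqrt n)$.
\item \emph{Update the scaling:} Take a matrix $\tilde H$ for $H^*(z)$ as in
 Definition~\ref{def:sparse}. Factor~\eqref{kkt} with $H_s=\tilde H$, expanded as
 in~\eqref{augmented}.
\item \emph{Centering:} Repeat $\lceil32\kappa^2\rceil$ times, keeping $\tilde H$ fixed:
 \[
  \begin{bmatrix}0&A^\top\\ A&-\tilde H\end{bmatrix}
  \begin{bmatrix}\Delta x\\ \Delta z\end{bmatrix}
  =\begin{bmatrix}0\\ \nabla\psi_\mu(z)\end{bmatrix},
  \qquad z\leftarrow z+\frac{\Delta z}{4\kappa}.
 \]
\end{enumerate}

\begin{theorem}\label{thm:ipm}
Under the assumptions of this section, the method reaches a feasible point
of~\eqref{dual} with objective within $\epsilon$ of the optimum in
$\mathcal{O}(\sqrt n\ln(2+n\mu^0/\epsilon))$ iterations. Each iteration uses one
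factorization of the augmented system, and $\mathcal{O}(\kappa^2)$ solves and gradient
evaluations.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ipm}.
\end{proof}

This count leaves out the cost of evaluating $\nabla f^*$ and of constructing $\tilde H$.
The proof of Lemma~\ref{lem:balanced} builds $\tilde H$ from $H^*(z)$, but in general
$\nabla f^*(z)$ and $H^*(z)$ are available only as moments of a log-concave measure.

\section{Examples}\label{sec:examples}
\subsection{Projections with few multipliers}
Suppose that near almost every $w$, the $i$th block of $\Pi_\K(w)$ has the form
$\pi_i(w_i,\xi(w))$, where $\xi(w)\in\R^r$ and all the maps are $C^1$. This is the usual
situation when a projection is found by solving for $r$ multipliers. By the chain rule,
$\Pi_\K'$ is block diagonal plus rank $r$. Theorem~\ref{thm:main} then shows that $f^*$ is
$(256r,\,C(r+1)^6\ln^2(2n))$-sparse. No formula for a barrier is needed.

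\subsection{Paving matroids}
In the remaining examples all blocks have size one. Let $M$ be a connected matroid on
$n\ge2$ elements, and let $\K$ be the proper cone generated by the incidence vectors of
its bases. Suppose that $M$ is \emph{paving}, i.e.\ no circuit has fewer elements than the
rank of $M$. There are doubly exponentially many such matroids~\cite{Knuth74}. We claim
that $\delta(\K)\le4$.

By the greedy algorithm, each face of the base polytope is the base polytope of a direct
sum $\bigoplus_i(M|F_i)/F_{i-1}$ along a chain of sets $F_i$. At most three components of
this sum have more than one element. To see this, let $F_i$ be the first dependent set in
the chain.
\begin{itemize}
\item The earlier summands have no circuits.
\item The $i$th summand is a minor of $M$, so it is paving. If it had three such
 components, it would have a circuit with fewer elements than its rank.
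\item The later summands have total rank at most one, so they contribute at most one such
 component.
\end{itemize}
The direction space $E_0$ of the face consists of the vectors that sum to zero on each
component. Hence $E_0\cap SE_0$ has codimension at most three in $E_0$. Passing to the
cone adds one dimension, which proves the claim.

By Theorem~\ref{thm:poly}, every such cone has a barrier with parameter $n$ whose Hessians
are within a factor $C\ln^2(2n)$ of diagonal plus constant rank.

\subsection{Permutahedra}
Let $\K$ be generated by all permutations of $(1,2,\dots,n)$. The permutahedron has a face
whose direction space $E_0$ is spanned by the vectors $e_{2j-1}-e_{2j}$ with $j\le n/2$.
If $S$ negates the odd coordinates, then $SE_0$ is orthogonal to $E_0$. The span $E$ of the
corresponding face of $\K$ therefore has dimension $\lfloor n/2\rfloor+1$, while
$\dim(E\cap SE)\le2$. Thus $\delta(\K)\ge\lfloor n/2\rfloor-1$. By Theorem~\ref{thm:poly},
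every $(r,\kappa)$-sparse barrier for this cone has $r=\Omega(n)$, however large $\kappa$
is.

\section{Conclusion}\label{sec:conclusion}
We have shown that a cone has a barrier with nearly block diagonal plus low-rank Hessians
if and only if its local norms are nearly unconditional. The two directions together lose
a constant factor in the rank, and they give a distortion polynomial in the rank, the
original distortion and $\ln n$. Within these losses the entropic barrier of the cone is as
sparse as any other, so sparsity never requires a parameter larger than the dimension. We
do not know whether the logarithm can be removed, whether a similar result holds for other
sparsity patterns, or when the gradient of such a barrier can be computed as cheaply as
its scaling matrix can be factored.

\appendix
\section{Proof of Theorem~\ref{thm:ipm}}\label{app:ipm}
\begin{proof}
Let $\omega(t)=t-\ln(1+t)$. We use the following facts
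from~\cite[Section 4.1]{Nesterov04}. Let $\psi$ be self-concordant with Newton decrement
$\lambda$ at $z$, and let $d$ be the distance from $z$ to $z'$ in the Hessian norm at $z$.
Then $\psi(z')\ge\psi(z)-\lambda d+\omega(d)$. If $d\le1/2$, the Hessians at $z$ and $z'$
agree within a factor $4$. Finally, $\psi(z)-\min\psi$ is at least $\omega(\lambda)$, and it
is at most $\omega(-\lambda)$ if $\lambda<1$.

We show that $\lambda_\mu(z)\le1/20$ at the end of every iteration. Step 1 replaces
$\nabla\psi_\mu$ by $(1+\alpha)\nabla\psi_\mu-\alpha\nabla f^*$, where
$\alpha=1/(25\sqrt n)$. The new decrement is at most $(1+\alpha)/20+\alpha\sqrt n<1/10$.
Since $\omega(d)>d/10$ for $d\ge1/4$, the sublevel set of $\psi_\mu$ through $z$ lies in
the ball $d\le1/4$.

On the ball $d\le1/2$ we have
$\tilde H/(4\kappa)\preceq\nabla^2\psi_\mu\preceq4\kappa\tilde H$. Step 3 is gradient
descent on the affine space in the metric $\tilde H$, with step size $1/(4\kappa)$. Along
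each step, $\psi_\mu$ stays below its starting value as long as the segment remains in this
larger ball. Hence no segment leaves the sublevel set, and each step multiplies
$\psi_\mu-\min\psi_\mu$ by at most $1-1/(16\kappa^2)$. After Step 3 this difference is at
most $e^{-2}\omega(-1/10)<\omega(1/20)$, so again $\lambda_\mu(z)\le1/20$.

At such a point the objective is within $2n\mu$ of the
optimum~\cite[Theorem 4.2.7]{Nesterov04}. The iteration bound follows from the update of
$\mu$.
\end{proof}

\end{document}
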